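# The Query Complexity of the Generalized Vector Equilibrium Problem on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many queries are needed to solve the generalized vector equilibrium problem to a small accuracy $\varepsilon$ on a Hadamard manifold of fixed dimension $n\ge2$ and bounded curvature. We assume a Lipschitz-type condition in the first variable and no monotonicity. The feasible set $\Omega$ is the unit neighborhood of a compact convex set. Up to powers of $\log(\operatorname{vol}\Omega/\varepsilon^n)$, the answer is $W(\Omega)\varepsilon^{1-n}$ for both deterministic and randomized algorithms, where $W$ is an isoperimetric width. For balls of radius $R$, the cost is polynomial in $R$ on surfaces, and exponential when $n\ge3$ and the curvature is at most $-1$. We compute the exact exponential rate on every nonflat symmetric Hadamard manifold. For positive definite matrices of order $m\ge2$ with the affine-invariant metric, it is $\sqrt{(m^3-m-6)/12}$.

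**Keywords** Vector equilibrium problem · Query complexity · Hadamard manifold · Symmetric space

**AMS subject classification** 90C33 · 90C60 · 68Q17 · 53C35

## 1 Introduction

Equilibrium problems on Hadamard manifolds are solvable under weak hypotheses. Colao et al. [1] proved existence in the scalar case. Batista, Bento and Ferreira [2], following the linear theory of Ansari and Yao [3], treated the generalized vector equilibrium problem (GVEP). They assumed no monotonicity, and they named hyperbolic spaces and algorithms as the next topics for the theory.

Algorithms have since been developed under monotonicity-type hypotheses; see Li et al. [4], Sharma and Reich [5], Després and Pischke [6], and, for convex-concave problems, Zhang et al. [7]. For convex minimization on hyperbolic space, curvature has a cost that is polynomial in the radius of the feasible set; see Criscitiello and Boumal [8] and the tight bounds in [9,10]. We know of no corresponding complexity result for the nonmonotone problem of [2].

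The closest results are Euclidean. Hirsch, Papadimitriou and Vavasis [11] proved lower bounds for computing Brouwer fixed points in a cube. In fixed dimension, the order $\varepsilon^{1-n}$ was established by Chen and Deng [12] for deterministic algorithms and by Chen and Teng [13] for randomized ones.

We show that, up to logarithmic factors, one geometric quantity governs the cost of the GVEP on every Hadamard manifold of fixed dimension and bounded curvature. We then estimate this quantity for balls. Negative curvature makes equilibria exponentially expensive already in dimension three, and randomization does not remove this cost. On a symmetric space, the exponential rate is given by a formula in the roots.

Several ideas in the proofs come from elsewhere. Paths are hidden in vector fields in [11], and bisection guided by an index appears in [12]. Graph separators are used for local search in [14]. Our combinatorial lower bound adapts arguments of Göös and Pitassi [15] and Göös and Rubinstein [16], and it is transferred to the manifold by a routing theorem of Chuzhoy [17]. Our width is related to the separation and Poincaré profiles of [18,19]. Those profiles maximize over all subsets of a given size, whereas here the feasible set is prescribed.

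Section 2 collects definitions and known results. Section 3 states the main theorems and proves the general bounds. Section 4 treats balls, and Sect. 5 concludes.

## 2 Notations and Basic Definitions

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$ with sectional curvature in $[-\kappa,0]$, and $B(x,r)$ is an open ball. We write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on $n$ and $\kappa$.

We call $\Omega\subset M$ *thick* iff $\Omega=\{x:d(x,\Omega_0)\le1\}$ for some nonempty compact convex set $\Omega_0$. Thick sets are compact and convex, and every closed ball of radius at least $1$ is thick.

Let $\Omega$ be thick. For a probability measure $\mu$ on $\Omega$ with bounded density and a function $u$ in the Sobolev space $W^{1,1}(\operatorname{int}\Omega)$, put
$$\operatorname{osc}_\mu u:=\iint|u(x)-u(y)|\,d\mu(x)\,d\mu(y).$$
The *width* of $\Omega$ is
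$$W(\Omega):=\sup_\mu\ \inf_{u:\ \operatorname{osc}_\mu u>0}\ \frac{\int_\Omega|\nabla u|}{\operatorname{osc}_\mu u}. \tag{1}$$
Informally, it is the area needed to bisect the least favorable mass distribution in $\Omega$. Since $|s|+|1-s|\ge1$ for all real $s$,
$$\operatorname{osc}_\mu u\ \ge\ \min\{\mu(u=0),\,\mu(u=1)\}. \tag{2}$$

**Lemma 2.1** *Let $p\in W^{1,1}(\operatorname{int}\Omega)$ have level sets of zero volume. If $\int_{p^{-1}(I)}|\nabla p|\le A|I|$ for every interval $I$, then $W(\Omega)\le4A$.*

*Proof* Given $\mu$, choose $s<t$ with $\mu(p\le s)=\mu(p\ge t)=1/4$. Let $u$ be $(p-s)/(t-s)$ truncated to $[0,1]$. Then $\int|\nabla u|\le A$, and (2) gives $\operatorname{osc}_\mu u\ge1/4$. □

Taking for $p$ the distance from a point shows that $W(\Omega)$ is finite. For a ball of radius $R\ge1$, it also gives $\log W(\Omega)\lesssim R$.

Suppose that $B(v,\delta/2)$ and $B(w,\delta/2)$ lie in $\Omega$, with $\delta\le2$ and $d(v,w)\le6\delta$. Since $\Omega$ is convex, the segment inequality [20, Theorem 2.11] gives
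$$\underset{B(v,\delta/2)\times B(w,\delta/2)}{\operatorname{mean}}|u(x)-u(y)|\ \lesssim\ \delta^{1-n}\int_{\Omega\cap B(v,7\delta)}|\nabla u|. \tag{3}$$
As $\Omega$ contains a unit ball, it follows that $W(\Omega)\gtrsim1$.

For a vertex set $A$ in a finite graph, $\partial A$ denotes the set of edges leaving $A$. For $0<\lambda\le1$, a vertex set $T$ is *$\lambda$-well-linked* iff
$$|\partial A|\ge\lambda\min\{|A\cap T|,|T\setminus A|\}\qquad\text{for every vertex set }A.$$

**Lemma 2.2** *There is an absolute constant $a_0$ with the following property. If $T$ is $\lambda$-well-linked and $k=|T|\ge3$, then there is $T'\subset T$ with $|T'|\ge\lambda k/(a_0\log^{a_0}k)$ such that any disjoint pairs of vertices of $T'$ can be joined by paths that together use each edge at most $a_0$ times.*

*Proof* This follows from the theorem of [17] on routing restricted demands among well-linked terminals. It partitions $T$ into groups of size at most $\lambda^{-1}\operatorname{polylog}k$, so that every demand with at most one endpoint in each group can be routed with constant congestion. Take one vertex from each group. □

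## 3 Complexity of the Generalized Vector Equilibrium Problem

Fix a thick set $\Omega$ and a topological vector space $\mathbb Y$. For each $x\in\Omega$, fix a closed convex cone $C(x)\ne\mathbb Y$ and a vector $e(x)\in\operatorname{int}C(x)$.

Given $F:\Omega\times\Omega\rightrightarrows\mathbb Y$ and $t\ge0$, call $y\in\Omega$ a *$t$-objection to $x$* iff
$$F(x,y)+te(x)\subset-\operatorname{int}C(x).$$
An *$\varepsilon$-solution* is a point of $\Omega$ that has no $\varepsilon$-objection. The case $\varepsilon=0$ is the GVEP of [2]. We consider the mappings $F$ such that:

**h1.** $F(x,x)\not\subset-\operatorname{int}C(x)$ for all $x$;

**h2.** if $y$ is a $t$-objection to $x'$ and $d(x,x')\le t$, then $y$ is a $0$-objection to $x$;

**h3.** for every $x$, geodesic $\gamma:[0,1]\to\Omega$ and $t\in[0,1]$, the set $F(x,\gamma(t))$ is contained in $F(x,\gamma(0))-C(x)$ or in $F(x,\gamma(1))-C(x)$.

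Conditions **h1** and **h3** are taken from [2], and **h2** is a quantitative replacement for the continuity assumed there. When $\mathbb Y=\mathbb R$, $C(x)=\mathbb R_+$ and $e(x)=1$, condition **h2** holds for every bifunction that is $1$-Lipschitz in $x$.

An algorithm knows $M$, $\Omega$, $C$ and $e$. A *query* at $x$ reveals the whole mapping $F(x,\cdot)$, and only queries are counted. Let $Q_{\rm det}(\Omega,\varepsilon)$ be the least worst-case number of queries with which a deterministic algorithm finds an $\varepsilon$-solution for every such $F$. Define $Q_{\rm ran}(\Omega,\varepsilon)$ likewise for randomized algorithms that succeed with probability at least $2/3$ on each $F$.

**Theorem 3.1** *There are an absolute constant $a$ and a number $\varepsilon_0=\varepsilon_0(n,\kappa)>0$ such that, for every thick $\Omega\subset M$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{W(\Omega)\,\varepsilon^{1-n}}{\log^a\big(W(\Omega)\,\varepsilon^{1-n}\big)}\ \lesssim\ Q_{\rm ran}(\Omega,\varepsilon)\ \le\ Q_{\rm det}(\Omega,\varepsilon)\ \lesssim\ W(\Omega)\,\varepsilon^{1-n}\log\frac{\operatorname{vol}\Omega}{\varepsilon^n}.$$

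If $M$ is a nonflat symmetric space, let $2\rho$ be the sum of its positive restricted roots, counted with multiplicity. Using the norm induced by the Riemannian metric, define
$$\theta(M):=\min\{\,|2\rho-\alpha|\ :\ \alpha\text{ is a simple root}\,\}. \tag{4}$$

**Theorem 3.2** *Let $\Omega$ be a closed ball of radius $R\ge1$, let $0<\varepsilon\le\varepsilon_0$, and put $L=R+\log(1/\varepsilon)$. Let $Q$ be either $Q_{\rm det}(\Omega,\varepsilon)$ or $Q_{\rm ran}(\Omega,\varepsilon)$.*

*(i) If $n=2$, then $Q\lesssim RL/\varepsilon$.*

*(ii) If $n\ge3$ and the curvature lies in $[-\kappa,-1]$, then $Q\gtrsim e^{(n-2)R}\varepsilon^{1-n}L^{-a}$.*

*(iii) If $M$ is a nonflat symmetric space of rank $r$, possibly with a Euclidean factor, then, with constants depending on $M$,*
$$e^{\theta(M)R}\varepsilon^{1-n}L^{-a-1}\ \lesssim\ Q\ \lesssim\ e^{\theta(M)R}\varepsilon^{1-n}L^{r+1}.$$

*Remark 3.1* The upper bound needs only a weaker oracle, which either accepts $x$ as an $\varepsilon$-solution or returns one $\varepsilon$-objection. The lower bound already holds for scalar bifunctions that are convex in $y$ and $1$-Lipschitz in each variable.

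*Example 3.1* On the hyperbolic space $\mathbb H^n$ we have $\theta=n-2$. In general, $\theta(M)=0$ iff there is a single positive root and it has multiplicity one. For Euclidean balls, Lemma 2.1 gives $W\lesssim R^{n-1}$. Hence, for fixed $\varepsilon\le\varepsilon_0$, the cost on a symmetric Hadamard manifold is polynomial in $R$ exactly when the manifold is, up to scale, $\mathbb R^n$ or $\mathbb H^2\times\mathbb R^{n-2}$. The plane $\mathbb H^2$, on which the examples of [2] are posed, is one of these exceptions.

*Example 3.2* Consider the positive definite matrices of order $m\ge2$ with the metric $|U|_X^2=\operatorname{tr}(X^{-1}UX^{-1}U)$. The positive roots are $H\mapsto(H_i-H_j)/2$ for $i<j$, each of multiplicity one. Thus $|2\rho|^2=m(m^2-1)/12$, and $\langle2\rho,\alpha\rangle=|\alpha|^2=1/2$ for every simple $\alpha$. Therefore
$$\theta=\sqrt{(m^3-m-6)/12}.$$
The cost is polynomial in $R$ for $m=2$, and its exponential rate is $\sqrt{3/2}$ for $m=3$.

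To prove Theorem 3.1, we first discretize $\Omega$. Let $\delta>0$ be small in terms of $n$ and $\kappa$, and put
$$\omega:=W(\Omega)\,\delta^{1-n}.$$
This number is large, since $W(\Omega)\gtrsim1$. Let $V$ be a maximal $\delta$-separated subset of the convex set $\Omega':=\{x:d(x,\Omega_0)\le1-\delta\}$. The balls $B(v,2\delta)$, $v\in V$, cover $\Omega$, and $|V|\lesssim\delta^{-n}\operatorname{vol}\Omega$.

Let $G$ be the graph that joins distinct points of $V$ at distance at most $6\delta$. It is connected, and its maximum degree $D$ satisfies $D\lesssim1$. Normalizing the functions $\max\{3\delta-d(\cdot,v),0\}$ gives a partition of unity $(\varphi_v)$ on $\Omega$ with
$$|\nabla\varphi_v|\lesssim1/\delta,\qquad\{\varphi_v>0\}=U_v:=\Omega\cap B(v,3\delta).$$

**Lemma 3.1** *The graph $G$ has the following properties:*

*(i) there is $c_1\lesssim1$ such that every $A\subset V$ with $|A|\ge c_1\omega$ splits into nonempty sets $A_1,A_2$ joined by at most $c_1\omega|A_1||A_2|/|A|^2$ edges;*

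*(ii) there is a $\lambda$-well-linked set $T\subset V$ with $\lambda\gtrsim1$ and $\omega\lesssim|T|\lesssim\omega$.*

*Proof* (i) Let $\mu$ be the average of the normalized volume measures of the balls $B(v,\delta/2)$, $v\in A$. By (1), there is $u$ with $\int|\nabla u|<2W(\Omega)\operatorname{osc}_\mu u$. Let $u_v$ be the mean of $u$ on $B(v,\delta/2)$. Summing (3) over the edges of $G$ gives
$$\sum_{vw\in G}|u_v-u_w|\lesssim\omega\operatorname{osc}_\mu u.$$
Summing (3) with $v=w\in A$ gives, for some $c\lesssim1$,
$$\operatorname{osc}_\mu u\le\frac1{|A|^2}\sum_{v,w\in A}|u_v-u_w|+\frac{c\,\omega}{|A|}\operatorname{osc}_\mu u.$$
If $|A|\ge2c\,\omega$, the last term can be absorbed. Hence
$$\sum_{vw\in G}|u_v-u_w|\lesssim\frac{\omega}{|A|^2}\sum_{v,w\in A}|u_v-u_w|,$$
and the right side is positive. Write each difference as an integral over thresholds $s$. For some $s$, the set $A_1=\{v\in A:u_v>s\}$ and its complement in $A$ have the required property.

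(ii) Choose $\mu$ such that
$$\int_\Omega|\nabla u|\ge\tfrac12W(\Omega)\operatorname{osc}_\mu u\qquad\text{for all }u. \tag{5}$$
Partition $\Omega$ into Borel cells $\Omega_v\subset B(v,2\delta)$, and give $v$ the mass $\nu_v=\mu(\Omega_v)$.

We first bound $\nu_v$ when it is positive. Take a normal coordinate function centered at $v$, and truncate it as in Lemma 2.1 between its quartiles for $\mu|_{\Omega_v}$. Multiply by a $(1/\delta)$-Lipschitz cutoff that equals $1$ on $B(v,2\delta)$ and vanishes outside $B(v,3\delta)$. The resulting $u$ has $\int|\nabla u|\lesssim\delta^{n-1}$, and $\operatorname{osc}_\mu u\ge\nu_v/4$ by (2). So (5) gives $\nu_v\le\tau:=c_2/\omega$, where $1\le c_2\lesssim1$. For small $\delta$ we have $\tau<1$.

In a rooted spanning tree of $G$, repeatedly remove a minimal subtree of descendants with mass at least $\tau$. Attach the remainder to an adjacent removed piece. This partitions $V$ into connected clusters with masses in $[\tau,(D+2)\tau]$. Let $T$ contain one vertex from each cluster. Then $\omega\lesssim|T|\lesssim\omega$.

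Given $A\subset V$, let $u=\sum_{v\in A}\varphi_v$. If $v$ is not an end of an edge in $\partial A$, then $u$ is constant near $\Omega_v$, with value $1$ if $v\in A$ and $0$ otherwise. Thus $\int|\nabla u|\lesssim\delta^{n-1}|\partial A|$. At most $2|\partial A|$ clusters contain an end of an edge in $\partial A$, and every other cluster lies on one side of the cut. By (2),
$$\operatorname{osc}_\mu u\ge\tau\big(\min\{|A\cap T|,|T\setminus A|\}-2|\partial A|\big).$$
Since $W(\Omega)\tau=c_2\delta^{n-1}$, inequality (5) yields $\min\{|A\cap T|,|T\setminus A|\}\lesssim|\partial A|$. □

From now on, edges of $G$ are drawn as geodesic segments, which lie in $\Omega'$. We remove their crossings by passing to a variant of the relative neighborhood graph.

**Lemma 3.2** *There are $\eta\gtrsim1$ and a connected spanning subgraph $G_0$ of $G$ such that Lemma 3.1(ii) holds in $G_0$, and:*

*(i) two edges with a common end make an angle of at least $\eta$;*

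*(ii) each edge is at distance at least $\eta\delta$ from every vertex other than its ends, and from every edge with which it shares no end.*

*Proof* Delete the edge $vw$ iff some $z\in V$ satisfies $\max\{d(z,v),d(z,w)\}\le0.99\,d(v,w)$. Edge lengths lie in $[\delta,6\delta]$. By iteration, the ends of any deleted edge are joined in $G_0$ by a path with boundedly many edges. Since degrees are bounded, every cut loses at most a constant factor. This proves the first assertions.

Suppose that (i) or (ii) fails along a sequence of examples with $\delta,\eta\to0$. Rescale normal coordinates by $1/\delta$ and pass to a limit. We obtain a $1$-separated Euclidean configuration in which a third vertex lies on an edge, or two edges cross. In the second case, the quadrilateral formed by their ends has an angle of at least $\pi/2$.

In both cases, some vertex $z\ne v,w$ lies in the closed ball whose diameter is a retained edge $vw$. Then
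$$\max\{|z-v|,|z-w|\}^2\le|v-w|^2-1\le\tfrac{35}{36}|v-w|^2<(0.99)^2|v-w|^2.$$
So $vw$ would have been deleted, a contradiction. □

In a graph with a root $o$, a *flow to $t$* is an antisymmetric integer function $j$ on the oriented edges such that
$$\sum_wj(v,w)=\mathbf 1_{v=o}-\mathbf 1_{v=t}\qquad\text{for every vertex }v.$$
The *sink problem* asks for $t$, given access to $j$. A query at a vertex reveals $j$ on the incident edges.

**Lemma 3.3** *Fix any root $o\in V$. A randomized algorithm that solves the sink problem on $G_0$ with probability at least $2/3$, for all flows bounded by $5a_0+1$, needs $\gtrsim\omega/\log^{a_0+5}\omega$ queries.*

*Proof* The first two steps adapt [15,16], using the random routing of [21].

*Step 1: the cube.* Let $\Sigma=\{0,1\}^m$, rooted at $0$. We claim that flows bounded by $48m$ require at least $(2^m-1)/(150m)$ queries.

Choose $t\in\Sigma$ uniformly, and then a uniform bijection $\sigma:(\Sigma\setminus\{t\})\cup\{*\}\to\Sigma$. For $z\ne t$, let $P_z$ be the walk from $z$ to an independent uniform point and then to $\sigma(z)$, correcting the coordinates in order in each phase. Define $P_*$ in the same way, starting from $0$. The sum $j$ of the unit flows along all these walks is a flow to $t$.

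Fix $t$, $\sigma$ and a vertex $v$. At each of the $m+1$ stages of each phase, the expected number of walks $P_z$, $z\in\Sigma\setminus\{t\}$, located at $v$ is at most $1$. These walks are independent. By Chernoff's inequality, the probability that at least $24m$ of them visit $v$ is at most $2^{-24m}$. Hence, with probability at least $0.99$, each vertex lies on at most $24m$ walks, including $P_*$. On this event, $|j|\le48m$.

Consider an algorithm that makes at most $q$ queries. Extend it arbitrarily to all antisymmetric inputs, with the same bound on queries. Choose $z\in\Sigma\setminus\{t\}$ uniformly, and obtain $j'$ from $j$ by removing $P_z$. With the same random choices, the runs on $j$ and $j'$ agree unless $P_z$ visits a vertex queried in the run on $j$. Therefore
$$\Pr(\text{the output on }j'\text{ is }t)\ge0.66-\frac{24mq}{2^m-1}.$$

Given the unordered pair $\{t,z\}$, the restriction of $\sigma$ to $(\Sigma\setminus\{t,z\})\cup\{*\}$ is a uniform injection, whichever of the two points is $t$. So $j'$ is conditionally independent of their order, and the probability above is at most $1/2$. The claim follows.

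*Step 2: unit capacities.* At each $x\in\Sigma$, create $48m$ ports for each incident edge and one extra port $x^\circ$. Join all ports at $x$ pairwise. Across each edge of the cube, join corresponding ports by links.

Given a flow $j$ to $t$ bounded by $48m$, send one unit along each of the first $|j(x,y)|$ links of $xy$, in the direction of $j$. At $x$, match incoming and outgoing units by a fixed rule, and connect an unmatched unit to $x^\circ$. Each port then has at most one incoming and one outgoing unit.

Replace each port by a path with one vertex for each incident edge, and let $x^\circ$ now denote the first vertex of its path. We obtain a graph $\Gamma$ of maximum degree $3$ with at most $2500m^42^m$ vertices. It carries a flow from $0^\circ$ to $t^\circ$ bounded by $1$. The value of this flow on any edge is determined by one query to $j$.

*Step 3: transfer to $G_0$.* Lemmas 2.2 and 3.2 give a set $T'$ with $\omega/\log^{a_0}\omega\lesssim|T'|\lesssim\omega$. Choose the largest $m$ with $2500m^42^m\le|T'|$, and map the vertices of $\Gamma$ injectively into $T'$. Split the edges of $\Gamma$ into five matchings and route each by Lemma 2.2. Add a fixed simple path from $o$ to the image of $0^\circ$.

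Each flow of Step 2 now induces a flow on $G_0$ bounded by $5a_0+1$, whose sink determines $t$. A query on $G_0$ can be answered with at most $5a_0D$ queries on $\Sigma$. Step 1 gives a lower bound $\gtrsim2^m/m\gtrsim\omega/\log^{a_0+5}\omega$. □

**Lemma 3.4** *To each flow $j$ to $t$ on $G_0$, bounded by $5a_0+1$, one can assign a Lipschitz vector field $X_j$ on $M$, with $|X_j|\le1$ and $|\nabla X_j|\lesssim1/\delta$, such that:*

*(i) $|X_j|=1$ outside $B(t,\delta/4)$;*

*(ii) $X_j=b:=-\nabla d(o,\cdot)$ at all points at distance at least $\delta/4$ from the drawn graph $G_0$;*

*(iii) for each $x$, the vector $X_j(x)$ is determined by at most one query to $j$.*

*Proof* We use two compactness facts. For each $\Lambda$ there is $\Lambda'=\Lambda'(n,\Lambda)$ such that:

- every $\Lambda$-Lipschitz map $S^{n-1}\to S^{n-1}$ of degree zero extends to a $\Lambda'$-Lipschitz map from the unit ball to $S^{n-1}$;
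- every $\Lambda$-Lipschitz map from the unit ball to $S^{n-1}$ is the last column of a $\Lambda'$-Lipschitz map to $SO(n)$.

Indeed, by the Arzelà–Ascoli theorem, finitely many smooth maps approximate each family within distance $1$. These maps can be extended by Hopf's theorem, or lifted because the ball is contractible. Shortest rotations then connect each map to its approximant.

On balls of radius $10\delta$, trivialize $TM$ by radial parallel transport. The curvature bound controls the connection forms of these frames. It also makes normal coordinates, and Fermi coordinates along edges, uniformly bi-Lipschitz. Thus the two facts apply after rescaling by $1/\delta$.

Orient $M$ and the edges of $G_0$. For an edge $\gamma$ of length $\ell$, parametrized by arc length, put
$$Z_\gamma=\{\exp_{\gamma(s)}\xi:\ r_1/2\le s\le\ell-r_1/2,\ \ \xi\perp\gamma'(s),\ \ |\xi|\le r_2\}.$$
By Lemma 3.2, we can choose $\delta\lesssim r_2\ll r_1<\delta/4$ with the following properties. The closed balls $B_v$ of radius $r_1$ about the vertices are disjoint, and so are the cylinders $Z_\gamma$. Each cylinder meets only the balls at the ends of its edge. It begins and ends inside these balls, and it crosses each of their boundary spheres in a disc.

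On $Z_\gamma$ we have $|\nabla b|\lesssim1/\delta$. Fix a positively oriented orthonormal frame $E_\gamma$ there, with last vector $b$ and $|\nabla E_\gamma|\lesssim1/\delta$. For each integer $i$ with $|i|\le5a_0+1$, fix a Lipschitz map $\psi_i$ from the unit $(n-1)$-ball to $S^{n-1}$ that sends the boundary to the last basis vector and has degree $\pm i$. The sign is common to all $i$ and is chosen below.

Outside the interiors of the balls $B_v$, define
$$X_j=E_\gamma\,\psi_{j(\gamma)}(\xi/r_2)\ \text{ on }Z_\gamma,\qquad X_j=b\ \text{ elsewhere},$$
where $\xi$ is read in an oriented parallel frame along $\gamma$. This is a continuous unit field with $|\nabla X_j|\lesssim1/\delta$.

The degree of $b$ on $\partial B_v$ is $(-1)^n\mathbf 1_{v=o}$. The modification in $Z_\gamma$ changes the degrees at the two ends of $\gamma$ by the opposite amounts $\pm j(\gamma)$. With the appropriate common sign,
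$$\deg(X_j|_{\partial B_v})=(-1)^n\Big(\mathbf 1_{v=o}-\sum_wj(v,w)\Big)=(-1)^n\mathbf 1_{v=t}.$$

For $v\ne t$, extend $X_j$ over $B_v$ as a unit field by the first compactness fact. Over $B_t$, extend it homogeneously of degree one in the radial frame. Fix one extension for each vertex and each list of incident flow values. Then (i)–(iii) hold. □

We can now prove both bounds.

*Proof of Theorem 3.1* **Upper bound.** Take $\delta=\varepsilon/3$. The algorithm queries points of $V$ and stops when one of them is an $\varepsilon$-solution. Until then, label each queried vertex $v$ by an $\varepsilon$-objection $y_v$. Give the unqueried vertices arbitrary labels in $\Omega$.

Order $V$, and let $f(x)$ be the iterated geodesic combination of the labels with weights $\varphi_v(x)$. That is, combine all labels but the last with renormalized weights, and then move toward the last label by the fraction given by its weight. If that weight is $1$, take the last label. The map $f:\Omega\to\Omega$ is continuous. The point $f(x)$ depends only on the labels of positive weight, and it lies in their convex hull.

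By **h3**, the set $P(x)$ of $0$-objections to $x$ is convex, and $x\notin P(x)$ by **h1**. If $v$ has been queried and $x\in U_v$, then $y_v\in P(x)$ by **h2**. Consequently,
$$f(x)\ne x\quad\text{whenever all }v\text{ with }x\in U_v\text{ have been queried}. \tag{6}$$

The set $\Omega$ is a compact absolute retract, so the fixed point index is available [22]. Write $U_A=\bigcup_{v\in A}U_v$. We maintain a set $A$ of unqueried vertices such that all its neighbors outside $A$ have been queried and
$$\operatorname{ind}(f,U_A)\ne0.$$
At a point of the boundary of $U_A$ in $\Omega$, every vertex of positive weight is such a neighbor. Hence $f$ has no fixed point there, by (6), and later queries do not change $f$ there. So the index is defined, and geodesic homotopy shows that later queries do not change it. Initially $A=V$, and the index is $1$.

If $|A|\ge c_1\omega$, split $A=A_1\cup A_2$ by Lemma 3.1(i). Query the vertices of $A_1$ that have a neighbor in $A_2$, and let $A_1'$ be the rest of $A_1$. The open sets $U_{A_1'}$ and $U_{A_2}$ are disjoint. By (6), they contain all fixed points of the updated map in $U_A$. By additivity, one of $A_1',A_2$ has nonzero index; call it $A^+$ and continue with it. The number of queries in this step is at most
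$$c_1\omega\frac{|A_1||A_2|}{|A|^2}\le c_1\omega\Big(1-\frac{|A^+|}{|A|}\Big)\le c_1\omega\log\frac{|A|}{|A^+|}.$$

When $|A|<c_1\omega$, query all of $A$. One of these vertices is an $\varepsilon$-solution, since otherwise (6) would force the index to vanish. The total number of queries is at most $c_1\omega(1+\log|V|)$, as required.

**Lower bound.** Let $s=8\varepsilon$ and $\delta=c_3s$, where $c_3\ge4$ is large in terms of $n$ and $\kappa$. For a flow $j$ as in Lemma 3.4, put
$$f_j(x)=\exp_x(sX_j(x)).$$
This map sends $\Omega$ into itself. Indeed, if $x$ is within $\delta/4$ of the graph, then $f_j(x)$ is within $\delta/2$ of $\Omega'$. Otherwise, $f_j(x)$ lies on the segment from $x$ to $o$.

For large $c_3$ we have $s|\nabla X_j|\le1$. The Jacobi field estimates then show that $f_j$ is $3$-Lipschitz, provided $\varepsilon_0$ is small. Define
$$\phi_j(x,y)=\tfrac17\big(d(y,f_j(x))-d(x,f_j(x))\big),\qquad F_j(x,y)=\{\phi_j(x,y)e(x)\}.$$
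The function $\phi_j$ vanishes on the diagonal, is convex in $y$, and is $1$-Lipschitz in each variable. Since $C(x)\ne\mathbb Y$, a multiple of $e(x)$ lies in $-\operatorname{int}C(x)$ exactly when its coefficient is negative. Hence $F_j$ satisfies **h1**–**h3**.

If $x\notin B(t,\delta/4)$, then $\phi_j(x,f_j(x))=-s/7<-\varepsilon$. So every $\varepsilon$-solution lies in $B(t,\delta/4)$ and determines $t$. By Lemma 3.4(iii), a query to $F_j$ can be answered with one query to $j$. Lemma 3.3 now gives the lower bound with $a=a_0+5$. □

## 4 The Width of Balls

Let $M$ be a nonflat symmetric space of rank $r$, and fix $o\in M$. Until the end of Lemma 4.1, constants may depend on $M$. We recall polar coordinates from [23].

Let $K$ be the connected isotropy group of the non-Euclidean factor. Let $\mathfrak a\subset T_oM$ be tangent to a maximal flat, with open Weyl chamber $\mathfrak a^+$, and let $Z$ be the centralizer of $\mathfrak a$ in $K$. The Lie algebra of $K$ splits as
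$$\mathfrak k=\mathfrak z\oplus\bigoplus_{\beta>0}\mathfrak k_\beta,\qquad\mathfrak k_\beta=\{X+\vartheta X:X\in\mathfrak g_\beta\}.$$
Here $\vartheta$ is the Cartan involution, and the root space $\mathfrak g_\beta$ has dimension $m_\beta$.

The map $(kZ,H)\mapsto k\exp_oH$ is a diffeomorphism from $K/Z\times\mathfrak a^+$ onto the complement of a closed set of codimension at least two. For a suitable invariant inner product on $\mathfrak k$, the metric and the volume density are
$$|dH|^2+\sum_{\beta>0}\sinh^2\beta(H)\,|\xi_\beta|^2,\qquad J(H)=\prod_{\beta>0}\sinh^{m_\beta}\beta(H). \tag{7}$$

**Lemma 4.1** *Let $\Omega$ be the closed ball of radius $R\ge1$ about $o$, and let $\theta=\theta(M)$. Then*
$$R^{-1}e^{\theta R}\ \lesssim\ W(\Omega)\ \lesssim\ R^re^{\theta R}.$$
*If there is only one simple root, the factor $R^{-1}$ can be omitted.*

*Proof* **Upper bound.** Let $\alpha$ attain the minimum in (4). Choose $Y\in\mathfrak a$ such that $\alpha(Y)=1$ and all other simple roots vanish at $Y$. Fix a Morse function $\zeta$ on the compact orbit $KY\subset T_oM$, and define
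$$p(k\exp_oH)=\zeta(kY),\qquad H\in\mathfrak a^+.$$

The derivative of $p$ along $\mathfrak k_\beta$ vanishes when $\beta(Y)=0$. For every other positive root $\beta$, the difference $\beta-\alpha$ is a nonnegative combination of simple roots, so $\beta(H)\ge\alpha(H)$. By (7),
$$|\nabla p|\lesssim|\nabla\zeta|(kY)/\sinh\alpha(H).$$
The level sets of $\zeta$ are null and have uniformly bounded area. The coarea formula therefore gives, for every interval $I$,
$$\int_{\Omega\cap p^{-1}(I)}|\nabla p|\ \lesssim\ |I|\int_{H\in\mathfrak a^+,\,|H|\le R}e^{(2\rho-\alpha)(H)}\,dH\ \lesssim\ |I|\,R^re^{\theta R}.$$
The function $p$ is bounded, has integrable gradient, and is smooth off a set of codimension at least two. So it belongs to $W^{1,1}(\operatorname{int}\Omega)$, and Lemma 2.1 applies.

**Lower bound.** Since $W(\Omega)\gtrsim1$, we may assume $\theta>0$. We will control each simple root direction at a separate place in the chamber, and then combine these estimates.

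Identify $\mathfrak a$ with its dual. For distinct simple roots $\alpha,\beta$,
$$\langle\alpha,\beta\rangle\le0,\qquad\langle2\rho,\alpha\rangle=(m_\alpha+2m_{2\alpha})|\alpha|^2\ge|\alpha|^2,$$
where the second relation holds for every simple root. Hence each vector
$$H_\alpha:=(R-1)\frac{2\rho-\alpha}{|2\rho-\alpha|}$$
lies in the closed chamber. Fix a closed ball $U\subset\mathfrak a^+\cap\{|H|<1\}$. The set $\operatorname{conv}\{H_\alpha\}+U$ lies in $\{|H|<R\}$, and all positive roots are bounded away from zero on it. Since
$$2\rho(H_\alpha)\ge(2\rho-\alpha)(H_\alpha)\ge\theta(R-1),$$
we obtain
$$J\gtrsim e^{\theta R}\ \text{ on }\operatorname{conv}\{H_\alpha\}+U,\qquad\frac J{\sinh\alpha}\gtrsim e^{\theta R}\ \text{ on }H_\alpha+U. \tag{8}$$

Let $u$ be smooth on $\Omega$, and put $\mathcal E=e^{-\theta R}\int_\Omega|\nabla u|$. Define functions on $K$ by
$$u_\alpha(k)=\underset{H\in U}{\operatorname{mean}}\ u\big(k\exp_o(H_\alpha+H)\big).$$
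All norms below are in $L^1(K)$, with normalized Haar measure. Differentiate this mean along the segment from $H_\alpha$ to $H_\beta$, whose length is at most $2R$. The first estimate in (8) gives
$$\|u_\alpha-u_\beta\|\lesssim R\,\mathcal E. \tag{9}$$
By (7) and the second estimate in (8),
$$\|u_\alpha(\cdot\,\exp\xi)-u_\alpha\|\lesssim\mathcal E\qquad\text{for }\xi\in\mathfrak k_\alpha,\ |\xi|\le1. \tag{10}$$

Fix a simple root $\alpha_0$ and write $\bar u=u_{\alpha_0}$. This function is invariant under right multiplication by $Z$. Let
$$S=Z\cup\bigcup_{\alpha\text{ simple}}\exp\{\xi\in\mathfrak k_\alpha:|\xi|\le1\}.$$
By (9), (10) and the invariance of Haar measure,
$$\|\bar u(\cdot\,g)-\bar u\|\lesssim R\,\mathcal E\qquad\text{for all }g\in S. \tag{11}$$

We claim that $S^N=K$ for some $N$ depending only on $M$. The simple root spaces generate the Lie algebra $\bigoplus_{\beta>0}\mathfrak g_\beta$. For $\alpha$ simple, $\beta$ positive, $X\in\mathfrak g_\alpha$ and $X'\in\mathfrak g_\beta$,
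$$[X+\vartheta X,\,X'+\vartheta X']=(1+\vartheta)[X,X']+(1+\vartheta)[\vartheta X,X'].$$
The last term is zero or lies in $\mathfrak z$ or $\mathfrak k_{\beta-\alpha}$. Induction on the height of a root shows that $\mathfrak z$ and the spaces $\mathfrak k_\alpha$, $\alpha$ simple, generate $\mathfrak k$. Thus the compact symmetric set $S$ generates the connected group $K$. By Baire's theorem, some power of $S$ has nonempty interior, and compactness of $K$ proves the claim.

By the triangle inequality, (11) now holds for all $g\in K$. Averaging over $g$ gives
$$\iint|\bar u(k)-\bar u(k')|\,dk\,dk'\lesssim R\,\mathcal E.$$

Let $\mu$ be the distribution of $k\exp_o(H_{\alpha_0}+H)$, where $k\in K$ and $H\in U$ are independent and uniform. It has bounded density. By the Poincaré inequality on $U$ and (8), the mean of $|u(k\exp_o(H_{\alpha_0}+H))-\bar u(k)|$ is $\lesssim\mathcal E$. Therefore
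$$\operatorname{osc}_\mu u\lesssim Re^{-\theta R}\int_\Omega|\nabla u|.$$
By density, this holds for all $u\in W^{1,1}(\operatorname{int}\Omega)$, and (1) gives the lower bound. With a single simple root, (9) is not needed and the factor $R$ does not appear. □

*Proof of Theorem 3.2* Both logarithms in Theorem 3.1 are $\lesssim L$, so it suffices to estimate $W(\Omega)$. Part (iii) follows from Lemma 4.1.

For (i), let $p$ be the cosine of the polar angle about the center. Each level set consists of at most two radii. The coarea formula and Lemma 2.1 give $W(\Omega)\le8R$.

For (ii), identify normal coordinates on $M$ and on $\mathbb H^n$. By Rauch's theorem, this gives a $1$-Lipschitz diffeomorphism $\Phi$ from $\Omega$ onto a hyperbolic ball $\widetilde\Omega$ of radius $R$. All singular values of $d\Phi$ are at most $1$, so
$$\int_{\widetilde\Omega}|\nabla(u\circ\Phi^{-1})|\le\int_\Omega|\nabla u|.$$
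Transporting measures by $\Phi$ gives $W(\Omega)\ge W(\widetilde\Omega)$. Finally, $W(\widetilde\Omega)\gtrsim e^{(n-2)R}$ by Lemma 4.1. □

## 5 Conclusions

Under **h1**–**h3**, in fixed dimension and with bounded curvature, the width of a thick feasible set determines the query complexity of the GVEP at small accuracy, up to logarithmic factors. On the hyperbolic plane, the cost is polynomial in the radius. On $\mathbb H^3$ and on positive definite matrices of order three, it is exponential for every algorithm, so efficient methods there need further hypotheses, such as monotonicity.

We have not determined the exact logarithmic factors, the dependence of the constants on the dimension, or the arithmetic cost of the index computations.
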